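# Quadratic Width for Bayesian Neural Networks: Fast Langevin Mixing and a Matching Hardness Result

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a Bayesian neural network must be for its posterior to be efficiently samplable. Consider a network of any fixed depth, with a Gaussian prior, a Lipschitz activation such as ReLU, and $n$ arbitrary bounded training points. We prove that if the width is at least $Cn^2$, then Langevin dynamics started from the prior mixes in time $O(n)$, and a Metropolis chain samples the posterior in polynomial time. Both facts follow from a Poincaré inequality with constant $2$, which we prove by integrating out one layer at a time. The exponent is optimal at every depth. For any $0<\alpha<2$, a polynomial-time sampler for ReLU networks of width $n^{\alpha}$ would break standard lattice assumptions.

## 1 Introduction

This paper is about sampling from the posterior over the weights of a neural network, the basic computational task of Bayesian deep learning (Neal, 1996). In practice it is done with Langevin or Hamiltonian dynamics (Welling & Teh, 2011; Izmailov et al., 2021). The same samplers are used to test statistical-physics theories of deep networks, where it matters that they have equilibrated (Baglioni et al., 2026).

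Little is known about when these methods mix. The posterior is not log-concave, and for ReLU networks it is not smooth. General bounds for non-convex potentials are exponential in the number of parameters (Raginsky et al., 2017).

Width is known to help. If the data set is fixed and the width tends to infinity, a reparametrized posterior converges to a Gaussian (Hron et al., 2022). This does not say how the width must scale with the sample size. McDonald & Barron (2024) give a polynomial-time sampler at finite width, for one smooth hidden layer with fixed outer weights and an $\ell_1$-constrained prior. To our knowledge, it was open how much width makes the standard deep model tractable.

*We show that the answer is quadratic in the number of training points, at every fixed depth.*

**Our Contributions:**

1. At width $p\ge Cn^2$, we prove that the posterior is within $2e^{-p}$ in total variation of a measure with Poincaré constant at most $2$. For one hidden layer, or for bounded activations, the posterior itself has this property. The data need not be random or separated, and no kernel eigenvalue is assumed to be bounded below.
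2. We deduce that Langevin dynamics mixes from the prior, and we give a polynomial-time sampler.
3. At width $n^\alpha$ with $0<\alpha<2$, we show that a posterior sample learns intersections of halfspaces. Sampling is therefore cryptographically hard, even for i.i.d. data labeled by a small network.

| Work | Model | Width | Guarantee |
|---|---|---|---|
| Hron et al. (2022) | deep | $p\to\infty$, $n$ fixed | Gaussian limit |
| McDonald & Barron (2024) | one smooth layer, $\ell_1$ prior | polynomial | efficient sampling |
| Theorem A.1 | deep, Lipschitz activation | $p\ge Cn^2$ | fast mixing, efficient sampling |
| Theorem A.2 | deep, ReLU | $p=n^\alpha$, $\alpha<2$ | sampling is hard |

*Table 1: Guarantees for posteriors of neural networks.*

## 2 Posterior Sampling for Wide Networks

**Setting.** A network with $L\ge1$ hidden layers of width $p$ maps $x\in\mathbb R^d$ to $f_\theta(x)$ by
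$$
\Phi^0(x)=x,\qquad \Phi^l(x)=\frac1{\sqrt p}\,\sigma\big(W^l\Phi^{l-1}(x)+b^l\big),\qquad f_\theta(x)=a\cdot\Phi^L(x). \tag{1}
$$
The parameter $\theta=(W^1,b^1,\dots,W^L,b^L,a)\in\mathbb R^N$ has the standard Gaussian prior $\gamma$. This is the usual scaling, under which the prior tends to a Gaussian process. Other positive weight and bias variances can be absorbed by rescaling the activation, the inputs and the loss.

**The Posterior and Its Dynamics.** Given inputs $x_1,\dots,x_n$ and negative log-likelihoods $\ell_1,\dots,\ell_n$, the posterior is
$$
\mu(d\theta)=Z^{-1}e^{-\ell(\theta)}\gamma(d\theta),\qquad \ell(\theta)=\sum_{i=1}^n\ell_i(f_\theta(x_i)).
$$
The main examples are regression, $\ell_i(t)=(t-y_i)^2/2$ with bounded labels, and classification, $\ell_i(t)=\log(1+e^{-y_it})$. The Langevin dynamics is
$$
d\theta_t=-\big(\theta_t+\nabla\ell(\theta_t)\big)dt+\sqrt2\,dB_t. \tag{2}
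$$

**Why Convexity Is Not Enough.** A wide smooth network has a small Hessian near a typical initialization (Liu et al., 2020). This does not make $\mu$ log-concave. The Hessian grows with the largest backpropagated coefficient, which is unbounded under the prior. For ReLU, the potential can have concave kinks at any width.

## 3 Theoretical Results

Our first result is the upper bound.

**Theorem 3.1 (Informal).** *Fix the depth. Let the activation be Lipschitz, the inputs bounded, and the losses convex and smooth. If $p\ge Cn^2$, then (2) started from the prior is within total variation $\delta$ of $\mu$ after time $O(n\log(1/\delta))$, for every $\delta\in[e^{-\sqrt p},1/2]$. An algorithm reaches the same accuracy in time polynomial in $N$ and $\log(1/\delta)$.*

Repeating data points covers lower temperatures. For the likelihood $e^{-\beta\ell}$ with $\beta\ge1$, width $C(\beta n)^2$ suffices.

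**Sketch of the proof:** Cut the network at a hidden layer and integrate out all later weights. What remains is a free energy $G$, a function of the features at the cut. We show by induction from the output that $G$ has curvature $O(n^2)$, in a norm that averages over the data points.

The function $G$ is even in the features of each neuron. Its curvature therefore also bounds its gradient, and the force on one neuron is of order $n^2/p$. The terms containing $\sigma''$ cannot be bounded pointwise, but we need only their expectations. An integration by parts in the bias of the neuron removes $\sigma''$ from them. This one estimate gives both a spectral gap for the current layer and the curvature bound at the next cut.

Our second result shows that the exponent cannot be lowered.

**Theorem 3.2 (Informal).** *Fix the depth and $0<\alpha<2$. Under standard lattice assumptions, no polynomial-time algorithm samples the posterior of every ReLU classification problem at width $n^\alpha$ to total variation $1/4$.*

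**Sketch of the proof:** A few neurons with weights of order $p^{1/4}$ change the output by a constant, at a cost of order $\sqrt p$ in log prior probability. In a deep network, their signal reaches the output at no further cost if it is sent along a direction determined by the later weights. When $\sqrt p\ll n$, this cost is negligible next to the likelihood, and a posterior sample generalizes.

Formal statements and complete proofs are in the Appendix.

## 4 Related Work

The closest results are those of Hron et al. (2022) and McDonald & Barron (2024), discussed above. Pezzetti et al. (2025) show that the acceptance rates of certain Metropolis samplers tend to one in the infinite-width limit. Trevisan (2023) bounds the distance to the Gaussian-process posterior for a fixed data set. Mean-field analyses give log-Sobolev inequalities for one hidden layer of smooth neurons in a different scaling (Chizat, 2022; Nitanda et al., 2022; Chewi et al., 2024). Tsipory et al. (2026) prove convergence of the training loss under Langevin dynamics in deep networks, which is a different guarantee from convergence in distribution.

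The tools in our upper bound are classical. We use the variance bounds of Brascamp & Lieb (1976) and Helffer & Sjöstrand (1994), the latter in the dual form of Cordero-Erausquin et al. (2004). We combine layers by a two-scale argument in the manner of Otto & Reznikoff (2007). Viewing a network as a chain of layerwise feature distributions is familiar from deep kernel processes (Aitchison et al., 2021). We also modify the loss on a set that the dynamics avoids, as Daras et al. (2022) do for Langevin dynamics over the input of a random ReLU network. The new ingredient is an induction hypothesis that survives a non-smooth layer with no loss in $n$.

The lower bound combines the posterior consistency argument of Schwartz (1965) with the hardness theorem of Klivans & Sherstov (2009). The new step is the prior mass estimate at every depth. Specialization of a subset of neurons in Bayesian networks has been studied with physics methods (Rubin et al., 2024). Gupta et al. (2024) prove cryptographic hardness of posterior sampling for diffusion priors.

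## 5 Conclusions

For worst-case bounded data and fixed depth, posterior sampling becomes tractable at width $n^2$, and under lattice assumptions no smaller power of $n$ suffices.

We have not optimized the dependence on depth, and our proof uses the hidden biases. For deep networks with unbounded activations, the accuracy guarantee stops at $e^{-\sqrt p}$. It remains to identify the data sets for which width proportional to $n$ is enough.

## Appendix A: Formal statements

**Assumption.** For some $\kappa\ge1$:

- The activation $\sigma$ is $\kappa$-Lipschitz and $|\sigma(0)|\le\kappa$.
- The inputs satisfy $|x_i|\le\kappa$, where $|\cdot|$ is the Euclidean norm.
- Each $\ell_i:\mathbb R\to[0,\infty)$ is convex, has a $\kappa$-Lipschitz derivative, and satisfies $\ell_i(0)\le\kappa$.

A probability measure $\nu$ has Poincaré constant at most $P$ if $\operatorname{Var}_\nu h\le P\,\mathbb E_\nu|\nabla h|^2$ for all $h\in C_c^\infty$. By cutoff, the inequality then holds for all bounded smooth $h$.

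Put $R=(11\kappa)^{L+1}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and let $\psi(u)=\chi(|u|^2/R^2)\,u$. The *clipped network* is (1) with $\Phi^{l-1}$ replaced by $\psi(\Phi^{l-1})$ for $l=2,\dots,L$. Its loss is $\tilde\ell$ and its posterior is $\tilde\mu$. If $L=1$ or $|\sigma|\le\kappa$, then $\tilde\mu=\mu$.

**Theorem A.1.** *There are constants $C_0,C$, depending only on $\kappa$ and $L$, such that the following hold whenever $p\ge C_0n^2$ and $e^{-\sqrt p}\le\delta\le1/2$.*

1. *The Poincaré constant of $\tilde\mu$ is at most $1+Cn/\sqrt p\le2$, and $\mathrm{TV}(\mu,\tilde\mu)\le2e^{-p}$.*
2. *If $\theta_0\sim\gamma$, the solution of (2) satisfies $\mathrm{TV}(\mathrm{Law}(\theta_t),\mu)\le\delta$ for all $t\ge Cn\log(1/\delta)$.*
3. *A sample within total variation $\delta$ of $\mu$ can be produced with $CN^4n\log(1/\delta)$ evaluations of $\ell$ and polynomially many other arithmetic operations and random draws.*

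**Theorem A.2.** *Fix $L\ge1$ and $0<\alpha<2$. Let $\sigma$ be ReLU, let $\ell_i(t)=\log(1+e^{-y_it})$, and let $p=\lceil n^\alpha\rceil$. Suppose a polynomial-time algorithm samples $\mu$ to total variation $1/4$ for all data with $|x_i|\le1$ and $y_i=\pm1$. Then intersections of polynomially many halfspaces on $\{0,1\}^d$, with polynomially bounded integer weights, are PAC learnable in polynomial time.*

Klivans & Sherstov (2009) prove that such a learner, whatever the form of its hypotheses, gives polynomial-time quantum algorithms for the lattice problems SVP and SIVP with approximation factor $\tilde O(m^{1.5})$ in dimension $m$.

## Appendix B: Proof of Theorem A.1

### B.1 Overview

Section B.2 collects standard facts. Section B.3 states the induction hypothesis and checks it at the output layer. Sections B.4 to B.6 carry it through one hidden layer whose inputs are bounded. Section B.7 uses clipping to complete the induction. Section B.8 returns to the original posterior and analyzes the two samplers.

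### B.2 Preliminaries

We write $\gamma$ for the standard Gaussian measure in any dimension and $\circ$ for the entrywise product. For a matrix $U$ with rows $U_1,\dots,U_n$ and $q\ge2$, define
$$
\|U\|_q=\Big(\frac1n\sum_{i=1}^n|U_i|^q\Big)^{1/q}.
$$
A vector in $\mathbb R^n$ is treated as a matrix with one column. This norm is nondecreasing in $q$ and is at most $\max_i|U_i|$. Also $\|U\|_F^2=n\|U\|_2^2$.

Let $\nu\propto e^{-V}$ be a probability measure with $V$ smooth, and let $\mathcal L=\Delta-\nabla V\cdot\nabla$. We use four facts (see Bakry et al., 2014).

**(F1) Brascamp–Lieb.** If $\nabla^2V\succ0$, then $\operatorname{Var}_\nu h\le\mathbb E_\nu[\nabla h^\top(\nabla^2V)^{-1}\nabla h]$.

**(F2) Bochner.** For $\varphi\in C_c^\infty$,
$$
\mathbb E_\nu(\mathcal L\varphi)^2=\mathbb E_\nu\|\nabla^2\varphi\|_F^2+\mathbb E_\nu\nabla^2V[\nabla\varphi,\nabla\varphi].
$$

**(F3) Density.** The set $\mathcal LC_c^\infty$ is dense among the mean-zero functions of $L^2(\nu)$. No convexity is needed. Indeed, a function $h\in L^2(\nu)$ orthogonal to this set is smooth and satisfies $\mathcal Lh=0$. Then $\mathbb E_\nu\varphi^2|\nabla h|^2\le4\mathbb E_\nu h^2|\nabla\varphi|^2$ for every cutoff $\varphi$, so $h$ is constant.

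**(F4) A Gaussian bound.** If $\mathbb E_\gamma e^{F}\le2$, then $\mathbb E_\gamma Fv^2\le2\mathbb E_\gamma|\nabla v|^2+\mathbb E_\gamma v^2$. This is the entropy inequality followed by the Gaussian log-Sobolev inequality.

**Reduction to smooth functions.** Mollify $\sigma$ and the $\ell_i$, keeping $R$ fixed. The Assumption still holds with $2\kappa$ in place of $\kappa$. The clipped losses converge pointwise and $0<e^{-\tilde\ell}\le1$, so a Poincaré inequality passes to the limit.

In Sections B.3 to B.7 we therefore assume that all losses are smooth, with derivatives of polynomial growth. This justifies differentiating under Gaussian integrals. No constant below depends on the mollification.

### B.3 Regular losses and the output layer

Let $\ell(\Phi,\xi)\ge0$ be a loss that depends on a feature matrix $\Phi$, with one row per data point, and on parameters $\xi$. Define
$$
G(\Phi)=-\log\mathbb E_{\xi\sim\gamma}e^{-\ell(\Phi,\xi)},\qquad \mu_\Phi(d\xi)\propto e^{-\ell(\Phi,\xi)}\gamma(d\xi).
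$$
Differentiation gives
$$
\nabla G[U]=\mathbb E_{\mu_\Phi}\nabla_\Phi\ell[U],\qquad \nabla^2G[U,U]=\mathbb E_{\mu_\Phi}\nabla_\Phi^2\ell[U,U]-\operatorname{Var}_{\mu_\Phi}(\nabla_\Phi\ell[U]). \tag{3}
$$

**Definition B.1.** The loss is *$(M,q,P)$-regular* if, for all $\Phi,U,U'$:

- **(R1)** $G$ is unchanged when one column of $\Phi$ changes sign.
- **(R2)** $|\nabla^2G(\Phi)[U,U']|\le M\|U\|_q\|U'\|_q$.
- **(R3)** $\operatorname{Var}_{\mu_\Phi}(\nabla_\Phi\ell[U])\le M\|U\|_q^2$.
- **(R4)** $\mu_\Phi$ has Poincaré constant at most $P$.

By polarization, it suffices to check (R2) for $U=U'$, at the cost of a factor $2$.

**Lemma B.2.** *The loss $\ell(\Phi,a)=\sum_i\ell_i(\Phi_i\cdot a)$ is $(Cn^2,2,1)$-regular, with $C=C(\kappa)$.*

*Proof.* Symmetry of the prior gives (R1). Put $f=\Phi a$, $\lambda_i=\ell_i'(f_i)$ and $D=\operatorname{diag}(\ell_i''(f_i))$. The potential of $\mu_\Phi$ has Hessian $I+\Phi^\top D\Phi\succeq I$. By (F1), (R4) holds with $P=1$, and $\operatorname{Cov}(a)\preceq I$.

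Let $\Pi$ be the projection onto the row span of $\Phi$. Integration by parts gives
$$
\mathbb E\big[|\Pi a|^2+\lambda\cdot f\big]=\operatorname{tr}\Pi\le n.
$$
By convexity, $\lambda\cdot f\ge\ell-\kappa n$. Hence $\mathbb E|\Pi a|^2+\mathbb E\ell\le(1+\kappa)n$.

Since $(I-\Pi)a$ is centered, $|\mathbb Ea|^2\le Cn$. A nonnegative function with a $\kappa$-Lipschitz derivative satisfies $(\ell_i')^2\le2\kappa\ell_i$, so $\mathbb E|\lambda|^2\le Cn$. Therefore
$$
\mathbb E|Ua|^2+\mathbb E|U^\top\lambda|^2\le Cn\|U\|_F^2=Cn^2\|U\|_2^2.
$$

The function $\nabla_\Phi\ell[U]=\lambda\cdot Ua$ has gradient $U^\top\lambda+\Phi^\top DUa$ in $a$. We have $D^{1/2}\Phi(I+\Phi^\top D\Phi)^{-1}\Phi^\top D^{1/2}\preceq I$, so (F1) gives
$$
\operatorname{Var}(\lambda\cdot Ua)\le2\mathbb E|U^\top\lambda|^2+2\kappa\mathbb E|Ua|^2.
$$
This proves (R3). Finally, $0\le\nabla_\Phi^2\ell[U,U]\le\kappa|Ua|^2$, so (3) gives (R2). ∎

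### B.4 A single neuron

In Sections B.4 to B.6, $\ell$ is an $(M,q,P)$-regular loss on $n\times p$ feature matrices, with $1\le P\le2$. We put
$$\varepsilon=M/p.$$
The constants $C,c>0$ depend only on $\kappa,q,R$. We assume that $\varepsilon$ is below a sufficiently small constant of this kind.

We add a layer in front of $\ell$. Its input is a matrix $X$ with $n$ rows, each of norm at most $2R$. Its parameters are $\omega=(\omega_1,\dots,\omega_p)$, where $\omega_j=(w_j,b_j)$. Let $z_j=Xw_j+b_j\mathbf 1\in\mathbb R^n$, and let $\Phi(X,\omega)$ have columns $\sigma(z_j)/\sqrt p$. The new loss is
$$
\ell^-(X,(\omega,\xi))=\ell(\Phi(X,\omega),\xi).
$$
Under its posterior, $\xi$ given $\omega$ has law $\mu_{\Phi(X,\omega)}$, and $\omega$ has law
$$
\nu\propto e^{-H}\gamma,\qquad H(X,\omega)=G(\Phi(X,\omega)).
$$

We measure the size of neuron $j$ by
$$m_j=1+|b_j|+\|Xw_j\|_q.$$
Then $\|\sigma(z_j)\|_q\le\kappa m_j$. The function $m_j$ is $C$-Lipschitz in $\omega_j$, with Gaussian mean at most $2+2R\sqrt q$. Gaussian concentration gives
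$$
\mathbb E_\gamma e^{cm_j^2}\le2. \tag{4}
$$

Let $\Gamma_j\in\mathbb R^n$ be $p^{-1/2}$ times the gradient of $G$ with respect to column $j$. Let $H_j$ be the value of $G$ when that column is set to zero, so $H_j$ does not depend on $\omega_j$.

**Lemma B.3.** *For every $u\in\mathbb R^n$,*
$$
|\Gamma_j\cdot u|\le C\varepsilon m_j\|u\|_q,\qquad |(\partial_{b_j}\Gamma_j)\cdot u|\le C\varepsilon\|u\|_q.
$$
*Moreover, $|H-H_j|\le C\varepsilon m_j^2$ and $|\nabla_{\omega_j}H|\le C\varepsilon m_j$.*

*Proof.* By (R1), the gradient of $G$ in column $j$ vanishes when that column is zero. Integrate (R2) as the column moves from $0$ to $\sigma(z_j)/\sqrt p$. Integrating once gives the first bound, and integrating twice gives the third.

The second bound is (R2) applied to
$$(\partial_{b_j}\Gamma_j)\cdot u=p^{-1}\nabla^2G[\sigma'(z_j)e_j^\top,ue_j^\top].$$
The last bound follows from the first, because the derivative of $\sigma(z_j)$ along a unit direction in $\omega_j$ has entries bounded by $C$. ∎

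**Lemma B.4.** *The following hold for every $j$.*

1. *For any function $h\ge0$, $\ \mathbb E_\nu h(\omega_j)\le C(\mathbb E_\gamma h^2)^{1/2}$.*
2. *For $h\in C_c^\infty$, $\ \mathbb E_\nu m_j^2h^2\le C\,\mathbb E_\nu\big[h^2+|\nabla_{\omega_j}h|^2\big]$.*
3. *Let $u(\omega)\in\mathbb R^n$ be smooth, with $u$ and $\partial_{b_j}u$ of polynomial growth. Then*
$$
\big|\mathbb E_\nu\,\Gamma_j\cdot(\sigma''(z_j)\circ u)\big|\le C\varepsilon\,\mathbb E_\nu\big[m_j^2\|u\|_q+m_j\|\partial_{b_j}u\|_q\big].
$$

*Proof.* Given the other neurons, $\omega_j$ has density proportional to $e^{-(H-H_j)}$ with respect to $\gamma$. By Lemma B.3, and Jensen's inequality for the normalizing constant, this density is at most $Ce^{C\varepsilon m_j^2}$. By (4), its $L^2(\gamma)$ norm is at most $C$. Cauchy–Schwarz gives item 1.

For item 2, apply (F4) in the variable $\omega_j$ with $F=cm_j^2$ and $v=he^{-H/2}$. Integrating over the other neurons gives
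$$
c\,\mathbb E_\nu m_j^2h^2\le\mathbb E_\nu\big[h^2+4|\nabla_{\omega_j}h|^2+h^2|\nabla_{\omega_j}H|^2\big].
$$
The last term is at most $C\varepsilon^2\mathbb E_\nu m_j^2h^2$ and can be absorbed on the left.

For item 3, observe that $\sigma''(z_j)=\partial_{b_j}\sigma'(z_j)$ in all $n$ coordinates at once. Integrate by parts in $b_j$. There are no boundary terms, by the density bound above. Writing $\sigma'$ for $\sigma'(z_j)$, the expectation becomes
$$
\mathbb E_\nu\Big[(b_j+\partial_{b_j}H)\,\Gamma_j\cdot(\sigma'\circ u)-(\partial_{b_j}\Gamma_j)\cdot(\sigma'\circ u)-\Gamma_j\cdot(\sigma'\circ\partial_{b_j}u)\Big].
$$
Now use $|\sigma'|\le\kappa$, the bound $|b_j+\partial_{b_j}H|\le Cm_j$, and Lemma B.3. ∎

### B.5 A spectral gap for one layer

Let $Y=(Y_1,\dots,Y_p)$ be a smooth, compactly supported vector field on the space of $\omega$, with $Y_j=(Y_j^w,Y_j^b)$. Define
$$
Q(Y)=\mathbb E_\nu\big[|Y|^2+\|\nabla Y\|_F^2\big],\qquad Q_j(Y)=\mathbb E_\nu\big[|Y_j|^2+\|\nabla_{\omega_j}Y_j\|_F^2\big].
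$$
Then $\sum_jQ_j(Y)\le Q(Y)$.

The derivative of $z_j$ along $Y$ is $\zeta_j=XY_j^w+Y_j^b\mathbf 1$. The entries of $\zeta_j$ are bounded by $C|Y_j|$, and those of $\partial_{b_j}\zeta_j$ by $C|\partial_{b_j}Y_j|$. The derivative $\Phi^Y$ of $\Phi$ along $Y$ has columns $\sigma'(z_j)\circ\zeta_j/\sqrt p$. Bounding each row gives
$$
\|\Phi^Y\|_q\le C|Y|/\sqrt p. \tag{5}
$$

**Lemma B.5.** *For every smooth $h\in L^2(\nu)$,*
$$
\operatorname{Var}_\nu h\le(1+C\varepsilon)\sup_{Y\ne0}\frac{(\mathbb E_\nu\nabla h\cdot Y)^2}{Q(Y)}\le(1+C\varepsilon)\,\mathbb E_\nu|\nabla h|^2.
$$

*Proof.* The chain rule gives
$$
\nabla_\omega^2H[Y,Y]=\nabla^2G[\Phi^Y,\Phi^Y]+\sum_j\Gamma_j\cdot\big(\sigma''(z_j)\circ\zeta_j\circ\zeta_j\big).
$$
By (R2) and (5), the first term has absolute value at most $C\varepsilon|Y|^2$. For the $j$th summand, apply item 3 of Lemma B.4, and then item 2 to each coordinate of $Y_j$. Its expectation has absolute value at most
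$$
C\varepsilon\,\mathbb E_\nu\big[m_j^2|Y_j|^2+m_j|Y_j||\partial_{b_j}Y_j|\big]\le C\varepsilon Q_j(Y).
$$

Take $Y=\nabla\varphi$ and $V=|\omega|^2/2+H$ in (F2). We obtain
$$\mathbb E_\nu(\mathcal L\varphi)^2\ge(1-C\varepsilon)Q(\nabla\varphi).$$
By (F3), $\operatorname{Var}_\nu h=\sup_\varphi(\mathbb E_\nu h\mathcal L\varphi)^2/\mathbb E_\nu(\mathcal L\varphi)^2$. Since $\mathbb E_\nu h\mathcal L\varphi=-\mathbb E_\nu\nabla h\cdot\nabla\varphi$, the first inequality follows. The second is Cauchy–Schwarz. ∎

We will need the first inequality for a function whose gradient contains $\sigma''$.

### B.6 Passing to the previous layer

**Lemma B.6.** *The loss $\ell^-$ satisfies (R1) everywhere. At every $X$ whose rows have norm at most $2R$, it satisfies (R2) to (R4) with parameters $(CM,\,2q,\,P+C\sqrt\varepsilon)$.*

*Proof.* **(R1).** Changing the sign of a column of $X$ is undone by changing the sign of the same coordinate in every $w_j$. This preserves the prior.

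**Moments.** Fix $U$ with $\|U\|_{2q}\le1$. Put $\eta_j=Uw_j$ and $T_j=\|\eta_j\|_{2q}$. The vector $\eta_j$ does not depend on $b_j$.

For $s\ge2q$, Minkowski's inequality gives $(\mathbb E_\gamma T_j^s)^{1/s}\le\sqrt s$. By (4) and item 1 of Lemma B.4, every fixed joint moment of $m_j$ and $T_j$ under $\nu$ is therefore bounded by a constant.

The derivative $\Phi^U$ of $\Phi(X,\omega)$ along $U$ has columns $\sigma'(z_j)\circ\eta_j/\sqrt p$. Two applications of Jensen's inequality give
$$
\mathbb E_\nu\|\Phi^U\|_q^2\le\kappa^2\Big(\frac1p\sum_j\mathbb E_\nu\|\eta_j\|_q^q\Big)^{2/q}\le C. \tag{6}
$$

**The first derivative of $H$.** Let
$$S=\nabla_XH[U]=\sum_j\Gamma_j\cdot(\sigma'(z_j)\circ\eta_j).$$
By Lemma B.3, $S\in L^2(\nu)$. For a vector field $Y$ as in Section B.5,
$$
\nabla_\omega S\cdot Y=\nabla^2G[\Phi^U,\Phi^Y]+\sum_j\Gamma_j\cdot\big(\sigma'(z_j)\circ UY_j^w\big)+\sum_j\Gamma_j\cdot\big(\sigma''(z_j)\circ\eta_j\circ\zeta_j\big).
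$$
We bound the absolute value of each expectation.

- By (R2), (5) and (6), the first term contributes at most $CM\sqrt{Q(Y)/p}=C\varepsilon\sqrt{pQ(Y)}$.
- Since $\|UY_j^w\|_q\le|Y_j|$, the $j$th term of the first sum contributes at most $C\varepsilon\,\mathbb E_\nu m_j|Y_j|\le C\varepsilon\sqrt{Q_j(Y)}$.
- By item 3 of Lemma B.4, the $j$th term of the second sum contributes at most
$$C\varepsilon\,\mathbb E_\nu\big[m_j^2T_j|Y_j|+m_jT_j|\partial_{b_j}Y_j|\big]\le C\varepsilon\sqrt{Q_j(Y)}.$$

Since $\sum_j\sqrt{Q_j(Y)}\le\sqrt{pQ(Y)}$, Lemma B.5 gives
$$
\operatorname{Var}_\nu S\le C\varepsilon^2p\le CM. \tag{7}
$$

**(R2).** We have
$$
\nabla_X^2H[U,U]=\nabla^2G[\Phi^U,\Phi^U]+\sum_j\Gamma_j\cdot\big(\sigma''(z_j)\circ\eta_j\circ\eta_j\big).
$$
Here $\|\eta_j\circ\eta_j\|_q=T_j^2$, which is why the exponent doubles. By (6) and item 3 of Lemma B.4,
$$
\big|\mathbb E_\nu\nabla_X^2H[U,U]\big|\le CM+C\varepsilon\sum_j\mathbb E_\nu m_j^2T_j^2\le CM.
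$$
The free energy of $\ell^-$ is $G^-(X)=-\log\mathbb E_\gamma e^{-H}$. Applying (3) to $H$ and using (7) gives $|\nabla^2G^-[U,U]|\le CM$.

**(R3).** We have $\nabla_X\ell^-[U]=\nabla_\Phi\ell[\Phi^U]$. Given $\omega$, this has mean $S$ and variance at most $M\|\Phi^U\|_q^2$. By (6) and (7), its total variance is at most $CM$.

**(R4).** Let $h(\omega,\xi)\in C_c^\infty$, and put
$$
\bar h=\mathbb E[h\mid\omega],\qquad A=\mathbb E[|\nabla_\omega h|^2\mid\omega],\qquad B=\mathbb E[|\nabla_\xi h|^2\mid\omega].
$$
For a unit vector $Y$,
$$
\nabla\bar h\cdot Y=\mathbb E[\nabla_\omega h\cdot Y\mid\omega]-\operatorname{Cov}\big(h,\nabla_\Phi\ell[\Phi^Y]\,\big|\,\omega\big).
$$
By (5), and (R3) and (R4) for $\ell$, the covariance has absolute value at most $C\sqrt{\varepsilon B}$. Thus $|\nabla\bar h|^2\le A+C\sqrt\varepsilon(A+B)$. Lemma B.5 now gives
$$
\operatorname{Var}h=\mathbb E\operatorname{Var}(h\mid\omega)+\operatorname{Var}_\nu\bar h\le P\,\mathbb EB+(1+C\varepsilon)\mathbb E|\nabla\bar h|^2\le(P+C\sqrt\varepsilon)\,\mathbb E[A+B].
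$$
∎

### B.7 Clipping and the induction

Write $\psi(X)$ for $\psi$ applied to each row of $X$.

**Lemma B.7.** *The loss $\ell^-(\psi(X),\cdot)$ is $(CM,\,4q,\,P+C\sqrt\varepsilon)$-regular.*

*Proof.* The map $\psi$ commutes with sign changes and takes values in the ball of radius $2R$. Its first two derivatives are bounded independently of the dimension. So (R1), (R3) and (R4) follow from Lemma B.6.

For (R2), the second derivative of $G^-(\psi(X))$ along $U$ is
$$
\nabla^2G^-\big[D\psi[U],D\psi[U]\big]+\nabla G^-\big[D^2\psi[U,U]\big].
$$
The first term has absolute value at most $CM\|U\|_{2q}^2$. By (R1), $\nabla G^-(0)=0$. Integrating (R2) along the segment from $0$ to $\psi(X)$ gives $|\nabla G^-(\psi(X))[U']|\le CM\|U'\|_{2q}$. Finally, $\|D^2\psi[U,U]\|_{2q}\le C\|U\|_{4q}^2$. ∎

From now on, constants depend only on $\kappa$ and $L$, and $C_0$ is chosen last.

Start from Lemma B.2. Add layers $L,\dots,2$ using Lemma B.7. Add layer $1$ using Lemma B.6, which applies because $|x_i|\le\kappa\le2R$. At every step $q\le2\cdot4^L$ and $M\le Cn^2$. Hence $\varepsilon\le Cn^2/p$ is as small as required, and $P$ stays below $2$. We conclude that $\tilde\mu$ has Poincaré constant at most $1+Cn/\sqrt p$.

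### B.8 Completing the proof

We now return to the unmollified functions.

**Removing the clipping.** Define
$$
\rho(\theta)=\max\Big\{\max_i|W^1x_i|/\kappa,\ \max_{l\ge2}\|W^l\|_{\mathrm{op}},\ \max_l|b^l|,\ |a|\Big\}.
$$
This function is convex and $1$-Lipschitz. Let $\mathcal G=\{\rho\le5\sqrt p\}$ and $\mathcal B=\{\rho>4\sqrt p\}$.

On $\mathcal G$ we have $|\Phi^1(x_i)|\le11\kappa^2$ and, for $l\ge2$, $|\Phi^l(x_i)|\le\kappa(6+5|\Phi^{l-1}(x_i)|)$. All features therefore have norm at most $R$, and $\ell=\tilde\ell$ on $\mathcal G$. Gaussian concentration gives $\gamma(\mathcal B)\le(n+2L)e^{-2p}$.

For both networks, $\mathbb E_\gamma|\Phi^l(x_i)|^2\le2\kappa^2(2+\mathbb E_\gamma|\Phi^{l-1}(x_i)|^2)$. Also $\ell_i(t)\le C(1+t^2)$. So both losses have prior mean at most $Cn$. By Jensen's inequality, both normalizing constants lie in $[e^{-Cn},1]$. For $C_0$ large, it follows that
$$
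\mu,\tilde\mu\le e^{Cn}\gamma,\qquad \gamma(\mathcal B),\ \mu(\mathcal B),\ \tilde\mu(\mathcal B)\le e^{-p}. \tag{8}
$$
The measures $\mu$ and $\tilde\mu$ have the same conditional law outside $\mathcal B$. Hence $\mathrm{TV}(\mu,\tilde\mu)\le2e^{-p}$, which finishes item 1.

**The initial distribution.** Fix hidden weights with $|\Phi^L(x_i)|\le R$ for all $i$. The vector of outputs is then a centered Gaussian with total variance at most $nR^2$. Hence $\ell\le Cn\log(1/\delta)$ with probability at least $1-\delta/4$.

Let $\gamma'$ be $\gamma$ conditioned on this inequality and on the complement of $\mathcal B$. Then $\mathrm{TV}(\gamma,\gamma')\le\delta/2$. The density of $\gamma'$ with respect to either $\mu$ or $\tilde\mu$ is at most
$$
K:=e^{Cn\log(1/\delta)}\le e^{p/8}.
$$
The last step uses $\log(1/\delta)\le\sqrt p$ and $n\le\sqrt{p/C_0}$. It suffices to reach accuracy $\delta/2$ from $\gamma'$.

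**Langevin dynamics.** Both potentials are locally Lipschitz. Their drifts are defined almost everywhere and are locally bounded, so the two diffusions are unique in law. They are reversible for the finite measures $\mu$ and $\tilde\mu$, and they do not explode (Fukushima et al., 2011). Starting from $\gamma'$, they can be coupled to agree until $\rho$ reaches $5\sqrt p$.

We use the maximal inequality of Kipnis & Varadhan (1986). For the stationary clipped diffusion and a bounded Lipschitz function $u$, it states that
$$
\Pr\Big[\sup_{t\le T}|u(\tilde\theta_t)|\ge1\Big]\le3\big(\mathbb E_{\tilde\mu}u^2+T\,\mathbb E_{\tilde\mu}|\nabla u|^2\big)^{1/2}.
$$
Take $u=\min\{1,(\rho/\sqrt p-4)_+\}$. By (8), the diffusions started from $\gamma'$ separate before time $T$ with probability at most $3K\sqrt{1+T}\,e^{-p/2}$.

By item 1, the clipped diffusion at time $T$ is within $Ke^{-T/2}$ of $\tilde\mu$. Choose $T=2\log(4K/\delta)\le Cn\log(1/\delta)$. The original diffusion at time $T$ is then within
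$$
\delta/4+3\sqrt{1+T}\,e^{-3p/8}+2e^{-p}\le\delta/2
$$
of $\mu$. Its distance to $\mu$ does not increase afterwards. This proves item 2.

**The algorithm.** The components of $W^1$ orthogonal to all inputs remain independent Gaussians under $\mu$, and we draw them separately. We may thus assume $d\le n$, so that $p\le N\le Cp^2$.

Run the lazy Metropolis chain for $\mu$, started from the prior, with proposal $\theta'=\theta+N^{-2}g$ and $g\sim\gamma$.

On $\mathcal G$, each $f_\theta(x_i)$ is $C$-Lipschitz in $\theta$ and bounded by $C\sqrt p$. So $\ell$ is $Cn\sqrt p$-Lipschitz there, and $n\sqrt p\le N$. Suppose that $\theta\notin\mathcal B$ and $|\theta|,|g|\le3\sqrt N$. Then $\theta'\in\mathcal G$ and the potential changes by at most $CN^{-1/2}$, so the acceptance probability is at least $1/2$. For $\theta\sim\mu$, these conditions fail with probability at most $3e^{-p}$, by (8).

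Let $0\le h\le K$. Put
$$h_*(\theta)=\mathbb E_gh(\theta'),\qquad J(\theta)=\mathbb E_g(h(\theta')-h(\theta))^2.$$
We have $\nabla h_*=N^2\,\mathbb E_g[(h(\theta')-h(\theta))g]$. Hence $|\nabla h_*|^2\le N^4J$, and also $(h-h_*)^2\le J$. By item 1,
$$
\operatorname{Var}_{\tilde\mu}h\le2\operatorname{Var}_{\tilde\mu}h_*+2\mathbb E_{\tilde\mu}(h-h_*)^2\le6N^4\,\mathbb E_{\tilde\mu}J.
$$
Replacing $\tilde\mu$ by $\mu$ changes the variance of $h$ and the mean of $J$ by at most $2K^2e^{-p}$ each. If $\mathcal E$ is the Dirichlet form of the chain, the acceptance bound gives $\mathbb E_\mu J\le8\mathcal E(h)+3K^2e^{-p}$. Therefore
$$
\operatorname{Var}_\mu h\le CN^4\big(\mathcal E(h)+K^2e^{-p}\big).
$$

Let $h_t$ be the density with respect to $\mu$ after $t$ steps from $\gamma'$. Reversibility gives $0\le h_t\le K$, and laziness gives $\operatorname{Var}_\mu h_{t+1}\le\operatorname{Var}_\mu h_t-\mathcal E(h_t)$. Iterating,
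$$
\operatorname{Var}_\mu h_t\le K^2e^{-t/(CN^4)}+CN^4K^2e^{-p}.
$$
This is at most $\delta^2$ after $CN^4n\log(1/\delta)$ steps. The total variation distance is then at most $\delta/2$, which proves item 3. ∎

## Appendix C: Proof of Theorem A.2

Here $\sigma$ is ReLU, the loss is logistic, and constants depend only on $L$.

### C.1 The prior mass of a small network

**Lemma C.1.** *Let $n\ge2$ and $|x_i|\le1$. Suppose that $g(x)=\sum_{k=1}^sc_k\sigma(u_k\cdot x+\beta_k)$ satisfies $y_ig(x_i)\ge1$ for all $i$. Put*
$$\Lambda=s+\sum_k\big(c_k^2+|u_k|^2+\beta_k^2\big).$$
*There is a constant $C_2$ such that, if $p\ge C_2(\Lambda\log n)^4$, then $Z\ge\exp(-C_2\Lambda\sqrt p\log n)$.*

*Proof.* Let $\tau=C_1\log n$ and $t^2=\tau\sqrt p$. The constants $C$ and the $O(\cdot)$ terms below do not depend on $C_1$. We choose $C_1$ large in terms of them, and then $C_2$ large in terms of $C_1$.

**A direction that reaches the output.** Draw $\theta\sim\gamma$, and write $W^{L+1}=a^\top$ and $b^{L+1}=0$. Put $v_{L+1}=1$. For $l=L,\dots,2$, define
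$$
r_l=(W^{l+1})^\top v_{l+1},\qquad v_l=r_l/|r_l|.
$$
The $r_l$ are independent standard Gaussian vectors. For $3\le l\le L+1$, Gaussian conditioning lets us write
$$
W^l=v_lr_{l-1}^\top+(I-v_lv_l^\top)\widetilde W^l, \tag{9}
$$
where the $\widetilde W^l$ are standard Gaussian matrices, independent of each other and of the $r_l$. Put $\widetilde W^2=W^2$.

**The shifted prior.** For each $k\le s$, add $t(u_k,\beta_k)$ to the $k$th neuron of the first layer, and add $tc_kv_2$ to the $k$th column of $W^2$. Call the resulting law $\pi$. The vector $v_2$ depends only on weights that are not shifted, so
$$\mathrm{KL}(\pi\|\gamma)\le t^2\Lambda/2.$$

Fix a training point $(x,y)$. We show that $yf_\theta(x)\ge\log n$ with $\pi$-probability at least $1-1/(2n)$. We use $O(L)$ Gaussian and Bernstein tail bounds, with constants chosen so that their failure probabilities sum to at most $1/(2n)$.

**The first layer.** Let $z^0$ be its unshifted preactivation vector. The entries are independent Gaussians of variance at most $2$. So $|z^0|\le C\sqrt p$, and the first $s$ entries have norm at most $C\sqrt{s\log n}$.

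Since ReLU is $1$-Lipschitz and homogeneous, the shifted activations $h_k$ satisfy
$$
\Big|\sum_{k\le s}c_kh_k-t\,g(x)\Big|\le C\Lambda\sqrt{\log n}\le t/2.
$$
Also $|\Phi^1|\le C$, because $t^2\Lambda\le p$. Put $\alpha_2=t\,p^{-1/2}\sum_{k\le s}c_kh_k$. Since $1\le yg(x)\le\Lambda$, we get
$$\tau/2\le y\alpha_2\le2\tau\Lambda.$$

**The later layers.** For $2\le l\le L+1$, the preactivation of layer $l$ equals
$$\alpha_lv_l+\zeta_l,\qquad\text{where}\quad \zeta_l=\widetilde W^l\Phi^{l-1}+b^l.$$
For $l\ge3$, (9) gives
$$
\alpha_l=r_{l-1}\cdot\Phi^{l-1}-v_l\cdot\widetilde W^l\Phi^{l-1}. \tag{10}
$$
The vector $\Phi^{l-1}$ is independent of $(r_l,\widetilde W^l,b^l)$.

Let $2\le l\le L$, and suppose inductively that $|\Phi^{l-1}|\le C$. Given $\Phi^{l-1}$, the entries of $\zeta_l$ are i.i.d. centered Gaussians of bounded variance, independent of $r_l$. The tail bounds give
$$
|\zeta_l|\le C\sqrt p,\qquad \tfrac12\sqrt p\le|r_l|\le2\sqrt p,\qquad |r_l\cdot\sigma(\zeta_l)|\le C\sqrt{p\log n},
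$$
and, for both choices of sign,
$$
\sum_k v_{l,k}^2\,\mathbf 1\{\zeta_{l,k}>0,\ \pm v_{l,k}>0\}\ge\tfrac18.
$$

For any real $\lambda\ne0$, the number
$$v_{l,k}\big(\sigma(\zeta_{l,k}+\lambda v_{l,k})-\sigma(\zeta_{l,k})\big)/\lambda$$
lies in $[0,v_{l,k}^2]$. It equals $v_{l,k}^2$ when $\zeta_{l,k}>0$ and $\lambda v_{l,k}>0$. Summing over $k$ with $\lambda=\alpha_l$ gives
$$
r_l\cdot\Phi^l=\vartheta_l\alpha_l+O(\sqrt{\log n}),\qquad \vartheta_l\in[1/16,2].
$$

Inductively $|\alpha_l|\le C\tau\Lambda\le\sqrt p$, so $|\Phi^l|\le(|\alpha_l|+|\zeta_l|)/\sqrt p\le C$. The second term of (10) at layer $l+1$ is thus a centered Gaussian of bounded variance. Hence
$$\alpha_{l+1}=\vartheta_l\alpha_l+O(\sqrt{\log n}),$$
which continues the induction.

**The output.** We have $f_\theta(x)=\alpha_{L+1}+\zeta_{L+1}$ and $\zeta_{L+1}=O(\sqrt{\log n})$. For $C_1$ large,
$$
yf_\theta(x)\ge16^{-L}\tau/2-C\sqrt{\log n}\ge\log n.
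$$

By a union bound over the training points, the event $A=\{\ell\le1\}$ has $\pi(A)\ge1/2$. Data processing gives $\mathrm{KL}(\pi\|\gamma)\ge\pi(A)\log(1/\gamma(A))-\log2$. Thus $\gamma(A)\ge e^{-t^2\Lambda}/4$. The lemma follows from $Z\ge e^{-1}\gamma(A)$. ∎

### C.2 From sampling to learning

Let the target label $x\in\{0,1\}^d$ with $y=1$ if $u_k\cdot x\ge\beta_k$ for all $k$, and with $y=-1$ otherwise. Since the coefficients are integers,
$$
g(x)=\sigma(1)-2\sum_k\sigma(\beta_k-u_k\cdot x)
$$
satisfies $yg(x)\ge1$ on the whole cube. We feed the network $x/d$, which has norm at most $1$. As a function of $x/d$, the network $g$ has $\Lambda\le\mathrm{poly}(d)$.

Let $\eta\in(0,1)$ be the target error. Because $0<\alpha<2$, we can choose $n=\mathrm{poly}(d,1/\eta)$ so that $p=\lceil n^\alpha\rceil$ satisfies
$$
p\ge C_2(\Lambda\log n)^4,\qquad C_2\Lambda\sqrt p\log n\le\eta n/16,\qquad \eta n\ge100.
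$$
The learner draws $n$ examples, runs the sampler, and outputs the sign of $f_\theta$. Lemma C.1 gives $Z\ge e^{-\eta n/16}$ for every draw.

Call $\theta$ *bad* if $yf_\theta(x/d)\le1$ with probability greater than $\eta$ on a fresh example. Each likelihood factor is at most $1$, and it is at most $3/4$ when the margin is at most $1$. By independence of the examples and Fubini's theorem,
$$
\mathbb E_{\mathrm{data}}\int_{\mathrm{bad}}e^{-\ell}\,d\gamma\le(1-\eta/4)^n\le e^{-\eta n/4}.
$$
Dividing by the lower bound on $Z$, an exact posterior sample is bad with probability at most $e^{-3\eta n/16}<1/12$. The output of the sampler is therefore bad with probability less than $1/3$.

A parameter that is not bad has classification error at most $\eta$. Because of the margin, this remains true if $f_\theta$ is evaluated only to additive error $1/2$, so finite precision suffices. Repeating the procedure and validating on fresh examples raises the success probability to any desired level. This is a polynomial-time PAC learner. ∎
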